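# A short proof of a corrected error bound for the Euler method with normal correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the error bound of Huang, He, Harlim and Li (2025, Theorem 3.1) for integrating a learned vector field on a manifold known only through samples. As printed, the bound is false, because it omits the truncation error of the Euler step. We prove a corrected theorem by expanding the nearest-point projection along one time step and applying Gronwall's inequality once. The least-squares estimates it needs are proved from scratch. The theorem gives exactly the published rate when the learning error is measured against the finite-difference field used as the training target, and the time step is comparable to the stencil radius. Two examples show that neither qualification can be dropped.

## 1 Introduction

This paper concerns the numerical solution of $\dot x=f(x)$ on an unknown $d$-dimensional manifold $M\subset\mathbb R^n$, given a learned field $f_\epsilon$ and $N$ independent samples of an invariant measure $\mu$. The Euler method with normal correction (Euler+NC) of Huang et al. (2025) takes an Euler step and then returns towards $M$. The return uses a polynomial of degree $\ell$, fitted by generalized moving least squares (GMLS).

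Write $\tau=\Delta t$, and let $x_m$ and $y_m$ be the exact and computed states at time $T=m\tau$. Their Theorem 3.1 asserts that, if $\|f-f_\epsilon\|_{L^2(\mu)}=O(\epsilon)$, then with probability greater than $1-3/N$,

$$\sqrt{\mathbb E_\mu|x_m-y_m|^2}\le C\Big(\epsilon+\tau\Big(\frac{\log N}{N}\Big)^{\ell/d}\Big),\tag{1}$$

where $C$ is independent of $N$ and $\tau$. The derivation rests on the relation

$$P(x_i)(x_{i+1}-x_i)=\tau f(x_i),\tag{2}$$

where $P(x)$ is the orthogonal projection onto $T_xM$. This is their equation (11), and it is applied to $f_\epsilon$ in their equation (30). In general, (2) holds only up to $O(\tau^2)$, and (1) fails as a result. **The printed statement therefore cannot be proved verbatim, and we prove a corrected one.**

**Contribution.** We measure the learning error against the field for which (2) is exact, and prove a bound that contains (1) in the regime $\tau\asymp(\log N/N)^{1/d}$. We also show that (1) fails on both sides of that regime.

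The proof compares the exact solution directly with the projection of the numerical solution onto $M$. It uses no auxiliary ODE, exponential map, second fundamental form, perturbation of frames, separation distance or external GMLS theorem. Its inputs are Taylor's formula, Chernoff's bound and standard local facts about compact submanifolds.

**Paper organization.** Section 2 fixes the setting and the scheme. Section 3 gives the counterexample and states the results. Section 4 discusses earlier work, and Section 5 concludes. Appendix A proves two lemmas on the local fit, and Appendix B proves the results of Section 3.

## 2 Euler method with normal correction

Let $M\subset\mathbb R^n$ be a compact $d$-dimensional $C^{\ell+1}$ submanifold without boundary, with $\ell\ge2$. Let $f$ be a tangent field whose flow $\Phi_t$ preserves a probability measure $d\mu=q\,d\mathrm{Vol}$, where $0<q_{\min}\le q\le q_{\max}$. Let $f_\epsilon:\mathbb R^n\to\mathbb R^n$. We assume that $f$ and $f_\epsilon$ are $L$-Lipschitz and bounded by $L$ on $M$. The data set $X$ consists of $N\ge2$ independent samples of $\mu$.

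We write $|\cdot|$ for Euclidean and operator norms, and $\delta(y)=\operatorname{dist}(y,M)$. The positive constants $c,C$ may change from line to line. They depend only on $M,\ell,q_{\min},q_{\max},L,T$.

The *stencil* $S$ of a point $y\in\mathbb R^n$ consists of its $K$ nearest neighbors in $X$. Its natural radius is

$$h=(K/N)^{1/d}.$$

For an orthogonal projection $Q$ of rank $d$, let $p_Q:\operatorname{ran}Q\to\ker Q$ be the polynomial of degree at most $\ell$ that minimizes

$$\sum_{x\in S}\big|(I-Q)(x-y)-p(Q(x-y))\big|^2.\tag{3}$$

One step of Euler+NC from $y$ is as follows, with ties broken by any measurable rule.

1. *Local SVD.* Choose $\tilde P$ to minimize $\sum_{x\in S}|(I-Q)(x-y)|^2$ over all such $Q$.
2. *GMLS tangent space.* Let $\hat P$ be the orthogonal projection onto the graph of $Dp_{\tilde P}(0)$.
3. *Corrected Euler step.* Move to

$$y^+=y+\tau f_\epsilon(y)+p_{\hat P}\big(\tau\hat Pf_\epsilon(y)\big).\tag{4}$$

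This is the scheme (12)–(13) of Huang et al. (2025), written without bases. In their notation, $\hat P=\hat{\mathbf T}\hat{\mathbf T}^\top$ and $p_{\hat P}(u)=\tau^2\hat{\mathbf N}\hat g(\hat{\mathbf T}^\top u/\tau)$. Their theorem leaves $K$ unspecified. The choice $K\asymp\log N$ gives the length scale in (1).

We set $x_i=\Phi_{i\tau}(x_0)$, $y_0=x_0$ and $y_{i+1}=y_i^+$. The expectation $\mathbb E_\mu$ is over $x_0\sim\mu$, with $X$ fixed.

## 3 Error of the time integrator

### 3.1 A motivating example

Let $M\subset\mathbb R^2$ be a smooth simple closed curve containing the segment $[\frac12,7]\times\{0\}$. Let $f$ be a smooth, nowhere vanishing tangent field with $f(s,0)=(s,0)$ on this segment. The density proportional to $1/|f|$ is invariant. Take $T=1$, and let $f_\epsilon$ be a Lipschitz extension of $f$, so that there is no learning error.

Suppose that $K>\ell$ and $K/N\to0$. With probability tending to one, the stencil of every point of $[1,6]\times\{0\}$ lies in the segment. The normal data in (3) then vanish, and (4) is the ordinary Euler method. For $x_0=(s,0)$ with $1\le s\le2$,

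$$|x_m-y_m|=s\big(e^{m\tau}-(1+\tau)^m\big)\ge m(e^\tau-1-\tau)\ge\tau/2.$$

The left side of (1) is thus at least $c\tau$. Letting $\epsilon\to0$, the right side becomes $C\tau(\log N/N)^\ell$. Hence (1) fails for large $N$, however $\tau$ is chosen.

### 3.2 The secant field

The field that satisfies (2) exactly is

$$F_\tau(x)=P(x)\,\frac{\Phi_\tau(x)-x}{\tau}.\tag{5}$$

It is also the field that the method of Huang et al. (2025) learns, since their training labels are (5) with $P$ replaced by its estimate. From $\Phi_\tau(x)-x=\int_0^\tau f(\Phi_s(x))\,ds$ we get

$$\sup_M|F_\tau-f|\le L^2\tau/2.\tag{6}$$

### 3.3 Convergence theory

Let $\nu(x)=|(I-P(x))f_\epsilon(x)|$ and $\sigma=\max_M\nu$. Thus $\sigma=0$ when $f_\epsilon$ is tangent to $M$.

**Theorem 3.1.** *There are constants $\kappa,c,C>0$ such that, if $\kappa\log N\le K\le cN$, the following holds with probability at least $1-1/N$. For every $f_\epsilon$ as in Section 2 and every $\tau=T/m$ with*

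$$\tau^{\ell+1}+\sigma\tau\le ch,\tag{7}$$

*we have*

$$\sqrt{\mathbb E_\mu\max_{i\le m}|x_i-y_i|^2}\le C\Big(\|f_\epsilon-F_\tau\|_{L^2(\mu)}+(\tau+h)^{\ell+1}\Big(1+\frac{h^\ell}{\tau}\Big)\Big).\tag{8}$$

The proof is in Appendix B.1. The event depends only on $X$, so $f_\epsilon$ may be trained on the same data. By (6), the first term in (8) may be replaced by $\|f_\epsilon-f\|_{L^2(\mu)}+\tau$.

Condition (7) keeps the iterates close enough to $M$ for the local SVD to detect the tangent directions. It holds automatically in the next statement, which is the corrected form of the published theorem.

**Corollary 3.1.** *Fix $\Lambda\ge1$, and let $K=\lceil\kappa\log N\rceil$. For $N$ large and $\epsilon$ small, the following hold with probability at least $1-1/N$. The constants and thresholds may depend on $\Lambda$.*

*(a) If $\|f_\epsilon-F_\tau\|_{L^2(\mu)}\le\epsilon$ and $h/\Lambda\le\tau\le\Lambda h$, then (1) holds.*

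*(b) If $\|f_\epsilon-f\|_{L^2(\mu)}\le\epsilon$ and $h^\ell\le\tau\le\Lambda h$, then the left side of (1) is at most $C(\epsilon+\tau)$.*

The proof is in Appendix B.2. Section 3.1 shows that the term $\tau$ in (b) is necessary. The restriction on $\tau/h$ in (a) is necessary as well.

**Proposition 3.1.** *Let $M$ be the unit circle with uniform measure, and let $\ell=3$. Let $J$ be the rotation by a right angle, and put $f(x)=Jx$ and $f_\epsilon(y)=\frac{\sin\tau}{\tau}Jy$, so that $f_\epsilon=F_\tau$ on $M$. Take $K=\lceil\kappa\log N\rceil$ with $\kappa$ sufficiently large. Suppose that $N\to\infty$, that (7) holds, and that $\tau/h$ tends to $0$ or to $\infty$. Then, with probability tending to one,*

$$|x_m-y_m|\ge c(\tau+h)^4\quad\text{for every }x_0\in M.$$

In both limits $(\tau+h)^4/(\tau h^3)\to\infty$, so (1) fails. The proof is in Appendix B.3 and is not needed for the upper bounds.

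## 4 Related work

The closest work is Appendix D.2 of Huang et al. (2025), and we know of no other error analysis of this scheme. That argument passes through the flow of $f_\epsilon$ and applies Gronwall's inequality twice. It expands the exponential map and imports a GMLS estimate for quasi-uniform points from Mirzaei et al. (2012). Its stability step uses the same fit at the exact and computed states, although the fit can jump when the stencil changes. Our proof needs no continuity of the fit in the base point. We keep one idea from their Proposition D.1: evaluate the learning error along the true trajectory, where $\mu$ is invariant.

The approximation rates in Appendix A are not new. Local PCA followed by polynomial fitting appears in Cazals & Pouget (2005). Aamari & Levrard (2019) obtain the rates $h^\ell$ for tangent spaces and $h^{\ell+1}$ for the manifold with a related estimator. Tapiro Moshe et al. (2026) analyze moving least squares for random points in Euclidean domains without quasi-uniformity. Our Lemma A.1 is a counting version of the norming-set argument of scattered data approximation (Jetter et al., 1999; Wendland, 2005). We give a proof because we need nearest-neighbor stencils and uniformity over base points off $M$.

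With exact geometry, (4) is an Euler step composed with the orthographic retraction (Absil & Malick, 2012). It is then a local-coordinate method in the sense of Hairer (2011). Shustin et al. (2022) and Hauptmann et al. (2026) study optimization on sampled manifolds with other approximate projections.

## 5 Conclusions

The error of Euler+NC has two parts. The normal part is reset at every step, so it does not accumulate. The tangential part is nearly unaffected by the correction, because the derivative of the nearest-point projection annihilates normal vectors. These two observations give (8), and with it the published rate under the qualifications of Corollary 3.1(a). We have not determined whether the factor $h^\ell/\tau$ in (8), which matters only for $\tau<h^\ell$, is sharp.

## A Local approximation of the manifold by least squares

### A.1 Geometric preliminaries

We use three standard consequences of compactness and the inverse function theorem. They hold for some $r_0>0$ depending on $M$.

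**Volume.** For $a\in M$ and $0<s\le4$, we have $cs^d\le\mu(B(a,s))\le Cs^d$.

**Projection.** On $\{\delta<2r_0\}$, the nearest-point projection $\pi$ onto $M$ is well defined and $C^\ell$, hence $C^2$. It satisfies $D\pi(y)=D\pi(y)P(\pi(y))$, and $D\pi=P$ on $M$ (see Leobacher & Steinicke, 2021). In particular, $P$ and $\nu$ are Lipschitz on $M$.

Using a cutoff, extend $\pi$ from $\{\delta\le r_0\}$ to a compactly supported $C^2$ map on $\mathbb R^n$. Its Taylor remainder

$$R(y,z)=\pi(z)-\pi(y)-D\pi(y)(z-y)$$

has partial derivatives $-D^2\pi(y)[\,\cdot\,,z-y]$ and $D\pi(z)-D\pi(y)$. Therefore

$$|R(y,z)|\le C|z-y|^2,\qquad |DR(y,z)|\le C|z-y|.\tag{9}$$

For $a,z\in M$ we have $R(a,z)=(I-P(a))(z-a)$. Taking $a=\pi(y)$, so that $|z-a|\le2|z-y|$, gives

$$|(I-P(\pi(y)))(z-y)|\le\delta(y)+C|z-y|^2\qquad(z\in M,\ \delta(y)<r_0).\tag{10}$$

**Graphs.** Let $\delta(y)<r_0$. Call an orthogonal projection $Q$ of rank $d$ *admissible* if $|Q-P(\pi(y))|\le\frac12$. For such $Q$ there is a map $G_Q:\{u\in\operatorname{ran}Q:|u|<r_0\}\to\ker Q$ with $C^{\ell+1}$ norm at most $C$, such that the points $y+u+G_Q(u)$ lie in $M$ and cover $M\cap B(y,r_0)$. Since $\pi(y)$ is one of these points,

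$$|u+G_Q(u)|\le C(\delta(y)+|u|).\tag{11}$$

From now on $h$ and $\tau$ are small, as we may arrange by decreasing $c$ in Theorem 3.1.

### A.2 The stencil controls polynomials

For a function $v$ on $S$, write $\|v\|_S^2=K^{-1}\sum_{x\in S}|v(x)|^2$.

**Lemma A.1.** *There are constants $\kappa,\gamma>0$ such that, if $K\ge\kappa\log N$, the following holds with probability at least $1-1/N$. Whenever $\delta(y)\le\gamma h$, we have $S\subset B(y,Ch)$ and*

$$\sup_{|u|\le h}|p(u)|\le C\,\|p(Q(\cdot-y))\|_S\tag{12}$$

*for every admissible $Q$ and every polynomial $p:\operatorname{ran}Q\to\mathbb R^n$ of degree at most $\ell$.*

*Proof.* Put $s_0=(A\log N/N)^{1/d}$, with $A$ a large constant. Take an $s_0/2$-net of $M$ with at most $Cs_0^{-d}$ points. Consider the balls centered on the net with radii $2^ks_0\le4$, $k\ge-1$. There are at most $CN^2$ of them. By Chernoff's bound, each such ball $B$ contains between half and twice its expected number of samples, except with probability at most $2e^{-N\mu(B)/8}\le2N^{-cA}$.

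Every ball $B(a,s)$ with $a\in M$ and $s_0\le s\le1$ lies between two of these balls, with radii in $[s/4,4s]$. So, with probability at least $1-1/N$,

$$cNs^d\le\#(X\cap B(a,s))\le CNs^d\qquad(a\in M,\ s_0\le s\le1).\tag{13}$$

We apply (13) only at three fixed multiples of $h$, all of which exceed $s_0$ when $\kappa$ is large.

Since $K=Nh^d$, there are constants $\alpha<1<\beta$ such that $B(\pi(y),2\alpha h)$ contains fewer than $K$ samples and $B(\pi(y),\beta h)$ contains at least $K$. For $\delta(y)\le\alpha h$, this gives

$$X\cap B(y,\alpha h)\subset S\subset B(y,(\beta+1)h).$$

By (11), we can choose $\gamma\le\alpha/2$ so that $|u+G_Q(u)|\le\alpha h/2$ whenever $\delta(y),|u|\le\gamma h$.

Let $u_*$ maximize $|p|$ on $\{|u|\le\gamma h\}$. By scaling and equivalence of norms on polynomials,

$$|p(u)|+h|Dp(u)|\le C|p(u_*)|\qquad(|u|\le h).$$

Hence $|p|\ge|p(u_*)|/2$ within distance $\eta h$ of $u_*$, for a constant $\eta\le\alpha/2$. By (13), the ball of radius $\eta h$ about $y+u_*+G_Q(u_*)$ contains at least $cK$ samples. Each such sample $x$ belongs to $S$ and satisfies $|Q(x-y)-u_*|\le\eta h$. Thus $\|p(Q(\cdot-y))\|_S\ge c|p(u_*)|$, which proves (12). $\square$

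### A.3 Accuracy of the normal correction

Put $\rho=(\tau+h)^{\ell+1}$, and note that $\tau h^\ell\le\rho$.

**Lemma A.2.** *After decreasing $\gamma$, the following holds on the event of Lemma A.1. Let $\delta=\delta(y)\le\gamma h$ and $P=P(\pi(y))$. For $u\in\operatorname{ran}\hat P$ with $|u|\le2L\tau$, the vector $w=p_{\hat P}(u)$ satisfies*

$$|\hat P-P|\le C(h^\ell+\delta),\qquad \operatorname{dist}(y+u+w,M)\le C\rho,\qquad |w|\le C(\delta+\tau^2+\rho).\tag{14}$$

*Proof.* Let $Q$ be admissible, and let $t$ be the Taylor polynomial of $G_Q$ at $0$ of degree $\ell$. The data in (3) are values of $G_Q$, so they differ from the values of $t$ by $O(h^{\ell+1})$. Least squares is an orthogonal projection that fixes $t$, so $\|(p_Q-t)(Q(\cdot-y))\|_S\le Ch^{\ell+1}$. By (12), $p_Q$ is unique, and the coefficients of degree $k$ of $p_Q-t$ are $O(h^{\ell+1-k})$. Therefore

$$|Dp_Q(0)-DG_Q(0)|\le Ch^\ell,\qquad |p_Q(v)-G_Q(v)|\le C(h+|v|)^{\ell+1}\quad(|v|<r_0).\tag{15}$$

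Next we show that $\tilde P$ is admissible. By its minimality and (10),

$$\|(I-\tilde P)(\cdot-y)\|_S\le\|(I-P)(\cdot-y)\|_S\le\delta+Ch^2.$$

The triangle inequality gives $\|(I-\tilde P)P(\cdot-y)\|_S\le2(\delta+Ch^2)$. Apply (12) with $Q=P$ and $p(v)=(I-\tilde P)v$. Since the two projections have equal rank,

$$|\tilde P-P|=|(I-\tilde P)P|\le C(\gamma+h)\le\tfrac12.$$

The graph of $DG_{\tilde P}(0)$ is the tangent space at $y+G_{\tilde P}(0)$. By (11), this point is within $C\delta$ of $\pi(y)$. So (15) with $Q=\tilde P$ gives the first bound in (14). In particular $\hat P$ is admissible, and (15) with $Q=\hat P$ gives the second.

Finally, $z=y+u+G_{\hat P}(u)\in M$ satisfies $|z-y|\le C(\delta+\tau)$. By (10) and the first bound,

$$|G_{\hat P}(u)|=|(I-\hat P)(z-y)|\le\delta+C(\delta+\tau)^2+C(h^\ell+\delta)(\delta+\tau).$$

Together with (15), this gives the third bound. $\square$

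## B Proofs

### B.1 Proof of Theorem 3.1

Work on the event of Lemma A.1 and fix $x_0$. Write

$$e_i=|y_i-x_i|,\qquad \delta_i=\delta(y_i)\le e_i,\qquad b_i=|f_\epsilon(x_i)-F_\tau(x_i)|.$$

Let $\hat P_i$ be the projection computed at $y_i$. Put $u_i=\tau\hat P_if_\epsilon(y_i)$, and let $w_i=p_{\hat P_i}(u_i)$ be the correction.

**Normal error.** By (4), $y_{i+1}=(y_i+u_i+w_i)+\tau(I-\hat P_i)f_\epsilon(y_i)$. If $\delta_i\le\gamma h$, then (14) gives

$$\delta_{i+1}\le C\rho+C\tau\delta_i+\tau\nu(\pi(y_i)).\tag{16}$$

By (7), the right side is at most $\gamma h$ when the constant $c$ of the theorem is small. Since $\delta_0=0$, Lemma A.2 applies at every step.

As $F_\tau$ is tangent, $\nu(x_i)\le b_i$. Also $|\pi(y_i)-x_i|\le2e_i$. Hence

$$\delta_{i+1}\le C\rho+C\tau(b_i+e_i).\tag{17}$$

The quantities $b_i$ and $e_i$ are bounded, so (17) and (14) also give

$$|w_i|+|y_{i+1}-y_i|\le C(\tau+h^{\ell+1}).\tag{18}$$

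**Tangential error.** The definitions of $R$ and $F_\tau$ give the exact identities

$$\begin{aligned}\pi(y_{i+1})-\pi(y_i)&=\tau D\pi(y_i)f_\epsilon(y_i)+R(y_i,y_{i+1})+D\pi(y_i)w_i,\\ x_{i+1}-x_i&=\tau D\pi(x_i)F_\tau(x_i)+R(x_i,x_{i+1}).\end{aligned}\tag{19}$$

We compare the right sides term by term.

1. The map $D\pi\,f_\epsilon$ is Lipschitz, so the first terms differ by at most $\tau(b_i+Ce_i)$.

2. The remainders differ by at most $C\tau(e_i+e_{i+1})+Ch^\ell\rho$. Indeed, if $\tau\ge h^{\ell+1}$, then by (18) both pairs lie in a convex set $\{(y,z):|z-y|\le C\tau\}$. On this set $R$ is $C\tau$-Lipschitz by (9). If $\tau<h^{\ell+1}$, then each remainder is at most $Ch^{2\ell+2}\le Ch^\ell\rho$.

3. Since $\hat P_iw_i=0$, we have $D\pi(y_i)w_i=D\pi(y_i)\big(P(\pi(y_i))-\hat P_i\big)w_i$. By (14) and (18), its norm is at most
$$C(h^\ell+\delta_i)|w_i|\le Ch^\ell(\delta_i+\tau^2+\rho)+C\delta_i(\tau+h^{\ell+1})\le C(\tau+h^\ell)(\delta_i+\rho).$$

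**Summation.** Subtract the identities in (19) and sum over $i<k$, where $k\le m=T/\tau$. Use $e_k\le|\pi(y_k)-x_k|+\delta_k$, and bound each $\delta_i$ with $i\ge1$ by (17). This yields

$$e_k\le CE+C\tau\sum_{i\le k}e_i,\qquad\text{where}\quad E=\rho\Big(1+\frac{h^\ell}{\tau}\Big)+\tau\sum_{i<m}b_i.$$

Since $\tau$ is small, the term $C\tau e_k$ can be absorbed on the left. The discrete Gronwall inequality then gives $\max_{k\le m}e_k\le CE$.

By invariance, each $x_i$ has law $\mu$, so $\sqrt{\mathbb E_\mu b_i^2}=\|f_\epsilon-F_\tau\|_{L^2(\mu)}$. Minkowski's inequality gives (8). $\square$

### B.2 Proof of Corollary 3.1

Both $f$ and $F_\tau$ are tangent, so $\|\nu\|_{L^2(\mu)}\le\epsilon$ in either case. The Lipschitz function $\nu$ is at least $\sigma/2$ on a ball of radius $c\sigma$, which gives $c\sigma^{d+2}\le\epsilon^2$. As $\tau\le\Lambda h$, condition (7) holds for small $\epsilon$ and large $N$.

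In both cases $h^\ell\le\tau\le\Lambda h$, so the last term of (8) is at most $Ch^{\ell+1}$. In case (a), this is at most $C\tau h^\ell\le C\tau(\log N/N)^{\ell/d}$. In case (b), it is at most $C\tau$, and (6) completes the proof. $\square$

### B.3 Proof of Proposition 3.1

Work on the event of Lemma A.1. Here $\nu=0$, so (16) gives $\delta_i\le C\rho$, with $\rho=(\tau+h)^4$. Consider the last step, and write $y=y_{m-1}$, $u=u_{m-1}$, $G=G_{\hat P}$ and $p=p_{\hat P}$. Identify $\operatorname{ran}\hat P$ and $\ker\hat P$ with $\mathbb R$.

By (14), $|u|/\tau\to1$, and in either limit

$$|y_m-(y+u+p(u))|\le C\tau(h^3+\rho)=o(\rho).$$

Near $y$, the circle is the graph of the Lipschitz function $G$. Therefore

$$|x_m-y_m|\ge\delta_m\ge c|G(u)-p(u)|-o(\rho).$$

The function $G(v)$ is a cubic plus $gv^4+O(|v|^5)$, where $|g|\to1/8$. Let $\omega(v)$ be $v^4$ minus its least-squares cubic fit on the stencil. Linearity of the fit and (12) give

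$$G(u)-p(u)=g\,\omega(u)+O((\tau+h)^5).$$

They also show that the coefficient of degree $k$ of $\omega$ is $O(h^{4-k})$. If $\tau/h\to\infty$, then $\omega(u)=(1+o(1))\tau^4$, and we are done.

If $\tau/h\to0$, then $\omega(u)=\omega(0)+o(h^4)$, so it remains to show that $\omega(0)\ge ch^4$. Fix a small $\eta>0$, and divide the circle into equal arcs of measure between $\eta h$ and $2\eta h$. For $\kappa$ large, Chernoff's bound shows that, with probability tending to one, every arc contains its expected number of samples up to a factor $1\pm\eta$.

The stencil then consists of the samples in an arc centered at $\pi(y)$, of measure $(1+O(\eta))h$. Let $r\asymp h$ be the half-length of an arc of measure $h$. After division by $r$, the stencil coordinates have moments of order at most $7$ within $O(\eta)+o(1)$ of those of the uniform law on $[-1,1]$, uniformly in $y$.

The solution of the normal equations depends continuously on these moments. For the uniform law, the residual is the monic Legendre polynomial $s^4-\frac67s^2+\frac3{35}$. Hence $\omega(0)\ge r^4/35$ for small $\eta$ and large $N$. $\square$
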